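\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sm}{\operatorname{sm}}
\newcommand{\lse}{\operatorname{lse}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ereal}{\varepsilon_{\mathrm{real}}}
\newcommand{\eeval}{\varepsilon_{\mathrm{eval}}}

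\title{Entropy-regularized inverse reinforcement learning\\ at the rate of value iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse reinforcement learning (IRL) is usually solved by nesting reinforcement learning inside a search over rewards, or by single-loop gradient methods with sublinear guarantees. We show that, for a soft-optimal expert, the inverse problem can be solved at the linear rate of forward value iteration. Our algorithm alternates one Bellman backup with one logistic regression and has no step size. From any initialization, its error contracts by the discount factor $\gamma$ per iteration for stationary demonstrations, and by $\sqrt\gamma$ in general, regardless of the temperature and of the numbers of features and states. After $\Ocal(\log(1/\varepsilon)/(1-\gamma))$ iterations the expert is $\varepsilon$-optimal for the last reward iterate. With finitely many demonstrations and model-free value estimates, this iteration count holds with high probability. With exact values, the reward is estimated at the optimal statistical rate. We also show that replacing the backup by the evaluation of a stationary policy, which gives the nested pseudo-likelihood algorithm of econometrics, can make the iterates oscillate forever, even with infinite data and a correctly specified model.
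\end{abstract}

\section{Introduction}
Inverse reinforcement learning (IRL) asks for a reward that explains the behavior of an expert in a Markov decision process (MDP) \cite{Russell}. Its most widely used model assumes that the expert maximizes reward plus entropy \cite{Ziebart,Ho}. Econometrics knows the same model as dynamic logit choice \cite{Rust}.

In both fields the main obstacle is computation. To test a candidate reward one solves a reinforcement learning (RL) problem, and many candidates must be tested. Single-loop algorithms try to avoid this by taking one policy step per reward step \cite{Zeng,Renard}. Their analyses, however, require the reward to move slowly enough for the policy to follow it. The result is a bound of $\Ocal(1/\varepsilon^2)$ iterations, whereas value iteration or policy iteration solves the forward problem in $\Ocal(\log(1/\varepsilon)/(1-\gamma))$ iterations.

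This leaves a basic question: does an unknown reward have to slow down dynamic programming? We show that it does not. The policy never needs to be optimal for the current reward. It is enough to choose each reward so that the next policy step is, on the expert's states, at least as good as a step of the expert for every reward in the class. A logistic regression makes exactly this choice.

\subsection{Related work}
Nested methods solve one RL problem per reward update \cite{Rust,Abbeel,Syed,Ziebart}. Multiplicative weights needs $\Ocal(\log k/\varepsilon^2)$ such solves for $k$ features at a fixed discount \cite{Syed}. Cutting-plane and second-order methods improve the dependence on $\varepsilon$, at the price of a number of solves polynomial in $k$ or in the inverse temperature. Among single-loop methods, Zeng et al.\ \cite{Zeng} reach an $\varepsilon$-stationary point in $\Ocal(1/\varepsilon^2)$ iterations. Renard et al.\ \cite{Renard}, whose setting we adopt, state bounds in expectation of $\Ocal(1/\varepsilon^2)$ iterations for the averaged reward and $\Ocal(1/\varepsilon^4)$ for the policy in total variation. They name large state spaces and high-probability guarantees as open issues. More recently, Schlaginhaufen and Kamgarpour \cite{SK} prove fast statistical rates for the exact min-max estimator, and Zhou et al.\ \cite{Zhou} obtain a rate $\widetilde\Ocal(1/T)$ after regularizing the reward as well.

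Two-step methods avoid RL by first estimating the expert's policy or its state-conditional feature expectations \cite{HM,Klein,vdL}. They need enough demonstrations to estimate these functions of the state, and so give up the statistical benefit of a small reward class.

Two algorithms are closest to ours. The first is the nested pseudo-likelihood (NPL) algorithm of Aguirregabiria and Mira \cite{AM}, from which we take the reward update. NPL converges locally in single-agent models \cite{KS} and can fail in games \cite{PS}. We know of no earlier result that settles its global convergence for a single agent. Interleaving single Bellman updates with estimation is also an established idea \cite{IJC}. The second is moment matching by dynamic programming, due to Swamy et al.\ \cite{Swamy}, which builds on \cite{Bagnell}; see \cite{Scherrer} for the discounted form of the latter. It constructs a nonstationary policy backward in time by solving a game on the expert's states at each step. We borrow this construction and the step-by-step comparison with the expert. Their guarantee concerns the return of a policy in the unregularized problem, and it does not recover a reward.

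\subsection{Contributions}
We give a single-loop IRL algorithm whose last reward iterate converges globally at the rate of value iteration (Theorem~\ref{thm:exact}). The temperature and the coverage of the expert enter the iteration count only inside a logarithm. To our knowledge, this is the first such guarantee for reward recovery. We then show that the rate survives sampling, approximate evaluation and misspecification, with high probability (Theorem~\ref{thm:finite}). The statistical error is $\widetilde\Ocal(k/m)$ for $m$ demonstrations per iteration, with no dependence on the number of states, and evaluation errors matter only on the expert's states. This gives a model-free algorithm for tabular and linearly parametrized values (Corollary~\ref{cor:free}). A final regression attains the Cram\'er--Rao rate up to a constant (Theorem~\ref{thm:opt}). Lastly, we show that NPL is not globally convergent (Proposition~\ref{prop:npl}).

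\section{Background}
\subsection{Notation}
We write $\Hcal$ for the Shannon entropy and $\KL$ for the relative entropy. For a temperature $\tau>0$ and $x\in\R^{\Acal}$, let
\[
\lse(x):=\tau\log\sum_a e^{x(a)/\tau},\qquad \sm(x)(a):=e^{(x(a)-\lse(x))/\tau}.
\]
Distributions over states are row vectors, so $\rho f=\E_{s\sim\rho}f(s)$, and inequalities between them hold entrywise. When the state is clear we drop it, so that $\ip{\pi}{Q}$ means $\sum_a\pi(a|s)Q(s,a)$. We set $\KL_\rho(\pi\|\pi'):=\E_{s\sim\rho}\KL(\pi(\cdot|s)\|\pi'(\cdot|s))$. The law $\operatorname{Geom}(1-q)$ gives mass $(1-q)q^h$ to $h=0,1,\dots$. The letter $C$ denotes a universal constant that may change from line to line, and $\widetilde\Ocal$ hides logarithmic factors.

\subsection{Markov decision processes}
Consider finite state and action spaces $\Scal$ and $\Acal$ with $|\Acal|\ge2$, a transition kernel $P$, an initial distribution $\nu_0$, and a discount $\gamma\in(0,1)$. Let $H:=1/(1-\gamma)$. Rewards have the form $r_w=\ip{w}{\phi(\cdot,\cdot)}$, where $w$ lies in a compact convex set $W\subset\R^k$ on which $\norm{r_w}_\infty\le1$.

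A \emph{plan} $\Pi=(\pi_0,\pi_1,\dots)$ uses the policy $\pi_h$ at time $h$. We identify a policy with the constant plan. The values of a plan are
\[
V^\Pi_w(s):=\E^\Pi_s\sum_{h\ge0}\gamma^h\big(r_w(s_h,a_h)+\tau\Hcal(\pi_h(\cdot|s_h))\big),\qquad Q^\Pi_w:=r_w+\gamma PV^\Pi_w,\qquad J^\Pi_w:=\nu_0V^\Pi_w .
\]
They are affine in $w$. Fix $R\ge H(1+\tau\log|\Acal|)$. Then all values are at most $R$ in absolute value on $W$, and $H\le R$ and $\tau\le\frac32R$. The optimal values $V^*_w,Q^*_w,J^*_w$ over all plans are attained by the policy $\pi^*_w=\sm(Q^*_w)$, and $V^*_w=\lse(Q^*_w)$ \cite{Geist}. A policy $\pi$ has state kernel $P^\pi$ and occupancy measure $\nu^\pi:=(1-\gamma)\sum_h\gamma^h\nu_0(P^\pi)^h$.

\subsection{Problem statement}
We observe independent trajectories of an unknown expert policy $\pi^E$, started from $\nu_0$. A superscript $E$ refers to this policy. The goal is a reward for which the expert's suboptimality
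\[
\ell(w):=J^*_w-J^E_w
\]
is small. The expert is \emph{realizable} if $\pi^E=\pi^*_{w^*}$ for some $w^*\in W$. In that case we also want to estimate $w^*$, as far as behavior determines it.

We weight states by the distribution $\rho:=(1-\sqrt\gamma)\sum_h\gamma^{h/2}\nu_0(P^E)^h$. The identity $\rho=(1-\sqrt\gamma)\nu_0+\sqrt\gamma\rho P^E$ and a termwise comparison with $\nu^E$ give
\begin{equation}\label{eq:rho}
\gamma\rho P^E\le\beta\rho,\qquad \nu_0\le2H\rho,\qquad \nu^E\le2\rho,
\end{equation}
with $\beta:=\sqrt\gamma$. If $\nu_0$ is stationary for the expert, then $\rho=\nu_0$ and we take $\beta:=\gamma$. In both cases $\beta\le1-1/(2H)$.

\section{Proposed algorithm}
The algorithm produces policies $\pi^0,\pi^1,\dots$ and plays them in reverse order. At iteration $t$ it holds the plan
\[
\Pi^t:=(\pi^t,\pi^{t-1},\dots,\pi^1,\pi^0,\pi^0,\dots),
\]
whose values we denote by $V^t_w$ and $Q^t_w$. We first describe the \emph{exact updates}.

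\paragraph{Reward update} We choose the reward under which a soft greedy step best predicts the expert:
\begin{equation}\label{eq:reward}
w^{t+1}\in\arg\min_{w\in W}L_t(w),\qquad L_t(w):=\E_{s\sim\rho,\,a\sim\pi^E(\cdot|s)}\big[\lse(Q^t_w(s,\cdot))-Q^t_w(s,a)\big].
\end{equation}
Since $Q^t_w$ is affine in $w$, this is a multinomial logistic regression, and in particular it is convex.

\paragraph{Policy update} We put the fitted policy at the front of the plan:
\begin{equation}\label{eq:policy}
\pi^{t+1}:=\sm(Q^t_{w^{t+1}}),\qquad\text{so that}\qquad V^{t+1}_w=\ip{\pi^{t+1}}{Q^t_w}+\tau\Hcal(\pi^{t+1})\quad\text{for all }w.
\end{equation}
This is one Bellman backup of the $k+1$ coefficients of the map $w\mapsto V^t_w$. If $W$ is a single point, \eqref{eq:policy} is soft value iteration.

\subsection{Sampling scheme}\label{sec:sampling}
\paragraph{Expert samples} From each demonstration we keep the pair $(s_h,a_h)$ at an independent time $h\sim\operatorname{Geom}(1-\sqrt\gamma)$. It has the law used in \eqref{eq:reward}. With $N$ demonstrations, all these times are at most $2H\log(N/\delta)$ with probability at least $1-\delta$.

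\paragraph{Value estimation} Our analysis allows any estimate $\hat Q^t_w$ of $Q^t_w$ that is affine in $w$ and bounded by $R$ on $W$. With a generative model one can proceed as follows. Start from $(s_0,a_0)=(s,a)$, follow $\Pi^t$ from $s_1$ onward, and stop at time $h\sim\operatorname{Geom}(1-\gamma)$. If $\pi$ is the policy in use at that time, then
\begin{equation}\label{eq:rollout}
H\big(\ip{w}{\phi(s_h,a_h)}+\tau\mathbf 1\{h\ge1\}\Hcal(\pi(\cdot|s_h))\big)
\end{equation}
is unbiased for $Q^t_w(s,a)$. One rollout serves all $w$.

Rollouts are needed only on a \emph{core set}. This is a set $\Ccal\subseteq\Scal\times\Acal$ with known coefficients $\alpha(s,a)\in\R^{\Ccal}$ and a constant $\Lambda\ge1$ such that $\norm{\alpha(s,a)}_1\le\Lambda$ and $Q^\Pi_w(s,a)=\sum_{c\in\Ccal}\alpha_c(s,a)Q^\Pi_w(c)$ for all $\Pi$, $w\in W$ and $(s,a)$. We average $B$ rollouts at each $c\in\Ccal$ and interpolate by this formula. The choice $\Ccal=\Scal\times\Acal$, $\Lambda=1$ is always available. If all action values lie in a known space of dimension $d$, we can take $|\Ccal|=\Lambda=d$: choose $d$ pairs that maximize the absolute determinant of a basis, and apply Cramer's rule.

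\subsection{Algorithm summary}
\begin{algorithm}[h]
\caption{Inverse value iteration}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} any policy $\pi^0$, number of iterations $T$, batch size $m$.
\For{$t=0,\dots,T-1$}
\State Form an estimate $\hat Q^t_w$ of the action values of the plan $\Pi^t$.
\State Draw $m$ fresh expert pairs and set $\hat L_t(w):=\frac1m\sum_{i=1}^m\big[\lse(\hat Q^t_w(s_i,\cdot))-\hat Q^t_w(s_i,a_i)\big]$.
\State Find $w^{t+1}\in W$ with $\ip{\nabla\hat L_t(w^{t+1})}{w^{t+1}-w}\le R/m$ for all $w\in W$.
\State Set $\pi^{t+1}:=\sm(\hat Q^t_{w^{t+1}})$.
\EndFor
\State \textbf{Output:} the reward $r_{w^T}$, the policy $\pi^T$ and the plan $\Pi^T$.
\end{algorithmic}
\end{algorithm}
Any minimizer of $\hat L_t$ meets the tolerance in Algorithm~\ref{alg}. An iteration uses one policy evaluation, as in \cite{Renard}, and one regression whose size does not depend on $|\Scal|$.

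When $k$ is large, only the scalar function $Q^t_{w^{t+1}}$ has to be computed on the whole state space. Indeed, suppose the regression is solved using estimates at the $m$ demonstrated states that have error at most $\zeta:=\tau/(8m)$, uniformly on $W$. By Lemma~\ref{lem:simplex}(b), its solution meets the tolerance $4\zeta+2R\zeta/\tau\le R/m$ for the exact values.

\section{Convergence analysis}
Section~\ref{sec:reward} treats the reward, Section~\ref{sec:policy} treats the policy, and Section~\ref{sec:npl} shows what goes wrong with stationary policies.

Throughout, we fix $w^*\in W$ and write $\pi^*,V^*,Q^*$ for its optimal policy and values. We set
\[
\ereal:=\tau\KL_\rho(\pi^E\|\pi^*),\qquad \eeval:=\frac1\tau\max_{t<T}\sup_{w\in W}\E_{s\sim\rho}\norm{\hat Q^t_w(s,\cdot)-Q^t_w(s,\cdot)}_\infty^2 .
\]
For a realizable expert we choose $w^*$ with $\pi^*=\pi^E$, so that $\ereal=0$.

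\subsection{Reward convergence}\label{sec:reward}
Behavior determines a reward only up to shaping, so we measure errors in the Fisher seminorm, as in \cite{SK}. For $u\in\R^k$, let $A_u$ be the function $Q^{\pi^*}_{w^*+u}-Q^*$, centered at each state under $\pi^*$. It is linear in $u$. Define
\[
\norm{u}_I^2:=\E_{s\sim\rho}\ip{\pi^*}{A_u^2}.
\]
For a realizable expert, $\norm{u}_I^2/\tau^2$ is the Fisher information in the direction $u$ carried by one expert action at a state drawn from $\rho$. Our bounds in this seminorm need no coverage or rank condition. To bound $\ell$, we use either one of two constants.

\begin{assumption}\label{asm}
Let $\vartheta,\chi\in[1,\infty]$ be the smallest constants such that $\nu^{\pi^*_w}\le\vartheta\rho$ for all $w\in W$, and $\norm{A_u}_\infty^2\le\chi\norm{u}_I^2$ for all $u\in\R^k$. Then $\Gamma:=\min\{\vartheta,\chi\}$ is finite.
\end{assumption}

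The constant $\vartheta$ is a distribution mismatch coefficient. It is at most $2/\min_s\nu^E(s)$, and it is finite for every realizable expert, because such an expert visits every reachable state. The constant $\chi$ does not require the expert to visit any particular state often. For example, if $\norm{\phi(s,a)}_2\le1$ and $\norm{u}_I^2\ge\lambda\norm{u}_2^2$, then $\chi\le4H^2/\lambda$.

\begin{theorem}[Exact updates]\label{thm:exact}
Let the expert be realizable. For every $\pi^0$ and $T\ge1$, the updates \eqref{eq:reward} and \eqref{eq:policy} satisfy
\[
\rho(V^*-V^T_{w^*})+\tau\KL_\rho(\pi^E\|\pi^T)\le\beta^T\rho(V^*-V^0_{w^*}),
\]
and
\[
\norm{w^T-w^*}_I^2\le C\frac{R^3}{\tau}\beta^{T-1},\qquad \ell(w^T)\le C\frac{\Gamma HR^3}{\tau^2}\beta^{T-1}.
\]
In particular, $\ell(w^T)\le\varepsilon$ as soon as $T\ge1+\frac2{1-\gamma}\log\frac{C\Gamma HR^3}{\tau^2\varepsilon}$.
\end{theorem}

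The first inequality is an equality when the MDP has one state. The exact updates assume unlimited demonstrations. The next theorem shows that the rate persists when the demonstrations are far too few to estimate $\pi^E$ state by state.

\begin{theorem}[Finite data]\label{thm:finite}
For any expert and any $\delta\in(0,1)$, let $\iota:=k\log(1+8m(1+R/\tau))+\log(T/\delta)$ and
\[
\Ecal_t:=Re^{-t/(4H)}+H(\ereal+\eeval)+\frac{H^2R\,\iota}{m}.
\]
With probability at least $1-\delta$, the iterates of Algorithm~\ref{alg} satisfy, for all $1\le t\le T$,
\[
\rho(V^*-V^t_{w^*})+\tau\KL_\rho(\pi^E\|\pi^t)\le C\Ecal_t,\qquad \norm{w^t-w^*}_I^2\le C\frac{R^2}{\tau}\Ecal_t,
\]
and, under Assumption~\ref{asm}, also $\ell(w^t)\le C\Gamma HR^2\Ecal_t/\tau^2$.
\end{theorem}

The proofs follow the suboptimality of the plan under the unknown reward $r_{w^*}$. Let
\[
D^\Pi:=V^*-V^\Pi_{w^*}\in[0,2R],\qquad D^t:=D^{\Pi^t},\qquad d_t:=\rho D^t,\qquad K_t:=\tau\KL_\rho(\pi^E\|\pi^t).
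\]
At a given state, the suboptimality of drawing one action from $q$ and then following $\Pi^t$ is
\[
\Delta_t(q):=V^*-\ip{q}{Q^t_{w^*}}-\tau\Hcal(q).
\]
We use three lemmas, which are proved in Appendix~\ref{app:main}. The first compares a softmax step with a step of the expert.

\begin{lemma}\label{lem:step}
At every state, for every $x\in\R^\Acal$ and $\pi=\sm(x)$,
\begin{equation}\label{eq:step}
\Delta_t(\pi)+\tau\KL(\pi^E\|\pi)=\Delta_t(\pi^E)+\ip{\pi-\pi^E}{x-Q^t_{w^*}}.
\end{equation}
Moreover, $\Delta_t\ge0$, $\ \E_\rho\Delta_t(\pi^{t+1})=d_{t+1}$, and $\E_\rho\Delta_t(\pi^E)\le\ereal+\beta d_t$.
\end{lemma}

For $x=Q^t_w$, the last term of \eqref{eq:step} has mean $\ip{\nabla L_t(w)}{w-w^*}$ under $\rho$. This is nonpositive at a minimizer of $L_t$, however far that minimizer is from $w^*$. The second lemma is a sampled version of this fact. Its error is relative to the misfit of the regression model, which itself shrinks as the plan improves.

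\begin{lemma}\label{lem:reg}
Fix $t<T$ and $\eta\in(0,\frac12]$, and let $S:=\tau\KL_\rho(\pi^E\|\sm(\hat Q^t_{w^*}))$. With probability at least $1-\delta/T$,
\[
\E_\rho\ip{\pi^{t+1}-\pi^E}{\hat Q^t_{w^{t+1}}-\hat Q^t_{w^*}}\le4\eta S+\frac{58R\,\iota}{\eta m}.
\]
\end{lemma}

The third lemma says that a reward which predicts the expert well, using a nearly optimal plan, is nearly correct.

\begin{lemma}\label{lem:transfer}
Let $t<T$ and $\Ecal\ge\max\{d_t,K_{t+1},H\ereal,\eeval\}$. Then $\norm{w^{t+1}-w^*}_I^2\le CR^2\Ecal/\tau$. Under Assumption~\ref{asm}, also $\ell(w^{t+1})\le C\Gamma HR^2\Ecal/\tau^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
First-order optimality in \eqref{eq:reward} gives
\begin{equation}\label{eq:foc}
\E_\rho\ip{\pi^{t+1}-\pi^E}{Q^t_{w^{t+1}}-Q^t_w}=\ip{\nabla L_t(w^{t+1})}{w^{t+1}-w}\le0\qquad\text{for all }w\in W.
\end{equation}
Average \eqref{eq:step} over $\rho$ with $x=Q^t_{w^{t+1}}$, and use \eqref{eq:foc} with $w=w^*$. This yields
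\[
d_{t+1}+K_{t+1}\le\E_\rho\Delta_t(\pi^E)\le\beta d_t ,
\]
which proves the first claim. The other claims follow from Lemma~\ref{lem:transfer} with $t=T-1$ and $\Ecal=2R\beta^{T-1}$, and from $\beta\le e^{-1/(2H)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Take $\eta:=1/(32H)$ and work on the event that Lemma~\ref{lem:reg} holds for all $t<T$. Let $y:=\hat Q^t_{w^*}-Q^t_{w^*}$. By Lemma~\ref{lem:simplex}(c), every policy $\pi$ satisfies
\[
\E_\rho\ip{\pi-\pi^E}{y}\le\tfrac\tau2\KL_\rho(\pi^E\|\pi)+\eeval .
\]
We use this in two applications of \eqref{eq:step}. With $x=\hat Q^t_{w^*}$ and $\Delta_t\ge0$ we get $S\le2(\beta d_t+\ereal+\eeval)$. With $x=\hat Q^t_{w^{t+1}}$ and Lemma~\ref{lem:reg} we get
\[
d_{t+1}+\tfrac12K_{t+1}\le\beta d_t+\ereal+\eeval+4\eta S+\frac{58R\iota}{\eta m}
\le(1+8\eta)(\beta d_t+\ereal+\eeval)+\frac{58R\iota}{\eta m}.
\]
Now $(1+8\eta)\beta\le(1+\frac1{4H})(1-\frac1{2H})\le1-\frac1{4H}$ and $d_0\le2R$. Unrolling the recursion gives $d_t+K_t\le C\Ecal_t$. Since $\Ecal_{t-1}\le e^{1/4}\Ecal_t$, Lemma~\ref{lem:transfer} applies at iteration $t-1$ with $\Ecal=C\Ecal_t$ and gives the remaining claims.
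\end{proof}

We next insert the rollout estimator of Section~\ref{sec:sampling}, for the reward class of \cite{Renard}.

\begin{corollary}[Model-free IRL]\label{cor:free}
Let the expert be realizable, let $W$ be the unit $1$-norm ball, and let $\norm{\phi}_\infty\le1$. Use a core set $\Ccal$ with constant $\Lambda$, and set $R:=\Lambda H(1+\tau\log|\Acal|)$. For $\xi\in(0,R)$ there are parameters
\[
T=\lceil4H\log(3R/\xi)\rceil,\qquad m=\widetilde\Ocal(kH^2R/\xi),\qquad B=\widetilde\Ocal\big(HR^2/(\tau\xi)\big)
\]
such that, with probability at least $1-2\delta$, the conclusions of Theorem~\ref{thm:finite} hold with $\Ecal_T\le\xi$. The expected number of calls to the generative model is at most $T|\Ccal|BH$. Any $\xi\le\varepsilon\tau^2/(C\Gamma HR^2)$ gives $\ell(w^T)\le\varepsilon$.
\end{corollary}
\begin{proof}
The interpolated estimates are affine in $w$ and bounded by $R$. Conditionally on $\Pi^t$, apply Hoeffding's inequality to the $k$ feature coordinates and to the entropy term of \eqref{eq:rollout}. A union bound over $\Ccal$ and $t<T$ gives $\tau\eeval\le2R^2\log(2(k+1)|\Ccal|T/\delta)/B$ with probability at least $1-\delta$. The stated parameters make each term of $\Ecal_T$ at most $\xi/3$. A rollout uses fewer than $H$ transitions on average.
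\end{proof}

The polynomial factors in the statistical error affect only a burn-in, once the last regression uses half of the data.

\begin{theorem}[Optimal statistical rate]\label{thm:opt}
Let the expert be realizable, let $\chi<\infty$ and $\delta\le\frac12$, and let values be evaluated exactly. Given $N$ expert pairs, put $T_0:=\lceil4H\log N\rceil$. Run $2T_0$ iterations of Algorithm~\ref{alg} with $m=\lfloor N/(4T_0)\rfloor$, and let $\hat w$ minimize over $W$ the loss $\hat L_{2T_0}$ formed from all remaining pairs. There is a threshold $N_0$, polynomial in $k,\chi,H,R/\tau$ and $\log(1/\delta)$, such that for $N\ge N_0$, with probability at least $1-\delta$,
\[
\norm{\hat w-w^*}_I^2\le C\,\frac{\tau^2k\log(1/\delta)}{N}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. If $w^*$ is interior and the Fisher information is nonsingular, the Cram\'er--Rao bound for $N$ expert actions at states drawn from $\rho$ is $\tau^2k/N$ in this norm. Thus $\Ocal(H\log N)$ backups and convex regressions match the rate of maximum likelihood, whose objective is in general nonconvex under stochastic dynamics \cite{SK}.

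\subsection{Policy convergence}\label{sec:policy}
The algorithm also solves the forward problem for the unknown reward and imitates the expert. Parts 1 and 3 below do not use Assumption~\ref{asm}.

\begin{corollary}\label{cor:policy}
1) On the event of Theorem~\ref{thm:finite},
\[
J^*_{w^*}-J^{\Pi^T}_{w^*}\le CH\Ecal_T,\qquad \E_{s\sim\nu^E}\norm{\pi^E(\cdot|s)-\pi^T(\cdot|s)}_{\mathrm{TV}}^2\le C\Ecal_T/\tau .
\]
2) On the same event, if $\nu_{\min}:=\min_s\nu^E(s)>0$, then
\[
\max_s\norm{\pi^E(\cdot|s)-\pi^*_{w^T}(\cdot|s)}_{\mathrm{TV}}^2\le\frac{C\Gamma R^2\Ecal_T}{\tau^3\nu_{\min}}.
\]
3) If $\nu_0$ is stationary for the expert and the updates are exact, then $J^{\Pi^T}_w\ge J^E_w-2R\gamma^T$ for all $w\in W$, whether or not the expert is realizable.
\end{corollary}
\begin{proof}
Part 1 follows from \eqref{eq:rho} and Pinsker's inequality. For part 2 we argue as in \cite{Renard}. By \eqref{eq:subopt}, $\ell(w)=\tau H\KL_{\nu^E}(\pi^E\|\pi^*_w)$. By Pinsker's inequality, this is at least $2\tau H\nu_{\min}$ times the largest squared total variation distance. For part 3, Lemma~\ref{lem:simplex}(a) and \eqref{eq:foc} give
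\[
\rho V^{t+1}_w\ge\E_\rho\big[\ip{\pi^E}{Q^t_w}+\tau\Hcal(\pi^E)\big]=\rho V^E_w-\gamma\rho P^E(V^E_w-V^t_w).
\]
Since $\rho P^E=\rho=\nu_0$, the claim follows by induction.
\end{proof}

For a realizable expert, the total variation guarantee considered in \cite{Renard} therefore takes $\Ocal(H\log(1/\varepsilon))$ iterations instead of $\Ocal(1/\varepsilon^4)$.

\subsection{Failure of the stationary update}\label{sec:npl}
One might expect to do better by evaluating the newest policy $\pi^t$ instead of the plan $\Pi^t$, just as policy iteration improves on value iteration. Replacing $Q^t_w$ by $Q^{\pi^t}_w$ in \eqref{eq:reward} and in the definition of $\pi^{t+1}$ gives the population version of NPL \cite{AM}. This change destroys global convergence.

\begin{proposition}\label{prop:npl}
There is an MDP with two actions and two unknown reward parameters, with a realizable expert, a stationary $\nu_0$ and a uniquely identified $w^*$, on which NPL fails from a nonempty open set of initial policies. Its reward iterates alternate forever between two disjoint sets, both bounded away from $w^*$.
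\end{proposition}
\begin{proof}
\emph{Construction.} Fix a small $\epsilon>0$, let $\gamma=1-\epsilon$, and let $\tau$ be sufficiently small in terms of $\epsilon$. The unknown parameter is $u\in[-2,2]^2$, and its true value is $0$. Rewards are affine in $u$. Taking $w=(1,u)$ and dividing the rewards and $\tau$ by $11$ puts the example in our setting.

The MDP repeats episodes of exactly six steps. The start state leads to branches $+$, $-$ and $0$ with probabilities $\frac19,\frac19,\frac79$.
\begin{itemize}
\item Branch $\pm$ has three successive states $i=1,2,3$, at which the agent either \emph{continues} or \emph{quits} with payoff $-(4-i)\epsilon$. After continuing three times, it chooses between a \emph{safe} payoff $3u_1$ and a \emph{risky} payoff $3u_1\pm2u_2-1$.
\item In branch $0$ the agent either \emph{exits} with payoff $0$ or \emph{enters}. After entering, it chooses a sign $\pm$ and has payoff $u_1\pm u_2-\epsilon$.
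\end{itemize}
Once the payoff is determined, the agent passes through states with two identical actions, collects the payoff in the sixth step, and returns to the start state. All other rewards are zero. Let $\nu_0$ be the stationary law of the expert. The safe-or-risky choices identify $u_2$, and the last quit decision then identifies $u_1$.

All episodes have the same length. Hence, for any stationary policy, $Q^\pi_u(s,a)$ is the discounted expected payoff of the current episode, up to $\Ocal(\tau)$ and a term independent of $a$. The latter term affects neither the loss nor the softmax. As $\tau\to0$, the expert continues, plays safe and exits, with probabilities tending to one.

\emph{One iteration.} Say that a policy is in \emph{phase} $\pm$ if it takes each of the following actions with probability more than $1-\epsilon$: continuing at the three states of branch $\pm$, the risky action of that branch, and the sign $\pm$ in branch $0$. Each phase is a nonempty open set. Suppose that $\pi^t$ is in phase $-$, and put $x:=1-3u_1+2u_2$ and $y:=u_1-u_2$. Uniformly in $u$ and in such policies, the NPL loss satisfies
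\[
54L_t(u)=3x_++(2|u_2|-1)_++7y_++\Psi(u)+\Ocal(\epsilon).
\]
The first three terms come from the quit decisions of branch $-$, the two safe-or-risky decisions, and the exit decision. The term $\Psi\ge0$ comes from the quit decisions of branch $+$. Near $u=(1,1)$ both final payoffs of branch $+$ are positive. Continuing there has an expected payoff at least $\epsilon$ above that of quitting, whatever $\pi^t$ does later. So $\Psi(1,1)=\Ocal(\epsilon)$ and $54L_t(1,1)=1+\Ocal(\epsilon)$.

On the other hand, $3x_+\ge2x+|x|$, $\ 7y_+\ge6y+|y|$, and $2x+(2u_2-1)+6y=1$. Therefore
\[
54L_t(u)\ge1+|x|+|y|-\Ocal(\epsilon).
\]
The only solution of $x=y=0$ is $u=(1,1)$, so every minimizer lies within $\Ocal(\epsilon)$ of $(1,1)$. At such a point, the risky action of branch $+$ and the sign $+$ are better by a constant margin. Continuing in branch $+$ is better by at least $\epsilon/2$. For small $\tau$, the policy $\pi^{t+1}$ is thus in phase $+$.

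By the symmetry $u_2\mapsto-u_2$, a policy in phase $+$ yields a parameter within $\Ocal(\epsilon)$ of $(1,-1)$ and a policy in phase $-$. The iterates alternate between the two neighborhoods forever.
\end{proof}

On the same MDP and from the same initial policies, the updates \eqref{eq:reward} and \eqref{eq:policy} converge at rate $\gamma$ by Theorem~\ref{thm:exact}.

\section{Discussion and conclusion}
For a soft-optimal expert, the reward can be learned during a single run of dynamic programming, at the linear rate that this run has when the reward is known. The guarantee is global, holds for the last iterate and with high probability, and allows any policy evaluation method that is accurate on the expert's states. It rests on two choices: fitting the expert's individual actions, and keeping the earlier policies as the continuation.

The results have limitations. First, the comparison with value iteration counts iterations, and each of ours needs a regression together with $k+1$ scalar backups or one policy evaluation. Second, our reward bounds multiply the misspecification error by a polynomial factor, whereas the min-max estimator approaches $\min_w\ell(w)$ itself. Third, we have not optimized the powers of $H$ and $R/\tau$, and we use only one pair from each demonstration. It would be useful to know whether the same demonstrations can be reused in every iteration at no statistical cost, and whether the contraction extends to dynamic games.

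\appendix
\section{Proof of main lemmas}\label{app:main}
\begin{proof}[Proof of Lemma~\ref{lem:step}]
By Lemma~\ref{lem:simplex}(a),
\[
\ip{\pi}{x}+\tau\Hcal(\pi)=\ip{\pi^E}{x}+\tau\Hcal(\pi^E)+\tau\KL(\pi^E\|\pi).
\]
Writing $x=Q^t_{w^*}+(x-Q^t_{w^*})$ and subtracting both sides from $V^*$ gives \eqref{eq:step}. Since $Q^t_{w^*}=Q^*-\gamma PD^t$, Lemma~\ref{lem:simplex}(a) with $x=Q^*$ gives
\[
\Delta_t(q)=\tau\KL(q\|\pi^*)+\gamma\ip{q}{PD^t}\ge0 .
\]
Thus $\E_\rho\Delta_t(\pi^E)=\ereal+\gamma\rho P^ED^t\le\ereal+\beta d_t$, by \eqref{eq:rho} and $D^t\ge0$. Finally, $\Pi^{t+1}$ plays $\pi^{t+1}$ once and then follows $\Pi^t$, so $\Delta_t(\pi^{t+1})=D^{t+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Condition on everything before the batch of iteration $t$ is drawn. Let $\E$ and $\hat\E$ be the population and empirical means over expert pairs. Put $\pi_w:=\sm(\hat Q^t_w)$, $\ \tilde\pi:=\pi_{w^*}$, $\ q_w:=\hat Q^t_w-\hat Q^t_{w^*}$, and
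\[
Z_w(s,a):=\ip{\pi_w(\cdot|s)}{q_w(s,\cdot)}-q_w(s,a).
\]
We must bound $\E Z_{w^{t+1}}$. We have $|Z_w|\le4R$, and the tolerance in Algorithm~\ref{alg} gives $\hat\E Z_{w^{t+1}}\le R/m$.

\emph{Second moment.} The function $q_w$ differs from $\tau\log(\pi_w/\tilde\pi)$ by a function of the state. Hence
\[
Z_w=\tau\KL(\pi_w\|\tilde\pi)+\tau\log(\tilde\pi/\pi_w),\qquad
\E Z_w+2S=\tau\KL_\rho(\pi_w\|\tilde\pi)+\tau\KL_\rho(\pi^E\|\pi_w)+S .
\]
By Lemma~\ref{lem:simplex}(b), $|\log(\pi_w/\tilde\pi)|\le4R/\tau$. Squaring the first identity and using Lemma~\ref{lem:simplex}(e), we obtain
\[
\E Z_w^2\le8R\tau\KL_\rho(\pi_w\|\tilde\pi)+40R\big(\tau\KL_\rho(\pi^E\|\pi_w)+S\big)\le40R(\E Z_w+2S).
\]

\emph{Uniformity.} By Lemma~\ref{lem:simplex}(b), $|Z_w-Z_{w'}|\le2(1+R/\tau)\norm{q_w-q_{w'}}_\infty$. The functions $q_w$ lie in a ball of radius $2R$ in a normed space of dimension at most $k$. By the volumetric bound, there is a subset of $W$ with at most $(1+8m(1+R/\tau))^k$ points such that every $Z_w$ is uniformly within $R/m$ of $Z_{w'}$ for one of its points $w'$. By Bernstein's inequality, with probability at least $1-\delta/T$, all these points satisfy
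\[
\E Z_{w'}-\hat\E Z_{w'}\le\sqrt{\frac{80R\iota(\E Z_{w'}+2S)}{m}}+\frac{6R\iota}{m}\le\eta(\E Z_{w'}+2S)+\frac{26R\iota}{\eta m}.
\]
Choosing $w'$ close to $w^{t+1}$ gives $(1-\eta)\E Z_{w^{t+1}}\le3R/m+2\eta S+26R\iota/(\eta m)$. The claim follows from $\iota\ge1$ and $\eta\le\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Write $w=w^{t+1}$, $\ u=w-w^*$ and $\pi=\pi^{t+1}$. We use $H\le R$ and $\tau\le\frac32R$ without further comment.

\emph{Fisher seminorm.} Let $f:=Q^{\pi^*}_w-Q^*$, so that $\norm{f}_\infty\le2H$ and $\norm{u}_I^2=\E_\rho\Var_{\pi^*}f$. Up to a function of the state,
\[
f=\gamma P(V^{\pi^*}_w-V^t_w)+(Q^t_w-\hat Q^t_w)+\tau\log(\pi/\pi^*).
\]
We bound the mean squares of the three terms under $s\sim\rho$, $a\sim\pi^E$. The first is at most $22R^2d_t/\tau$, by Jensen's inequality, \eqref{eq:close} and \eqref{eq:rho}. The second is at most $\tau\eeval$. The third is at most $20R(K_{t+1}+\ereal)$, by Lemma~\ref{lem:simplex}(b) and (e). So $\E_\rho\Var_{\pi^E}f\le CR^2\Ecal/\tau$. Lemma~\ref{lem:simplex}(f) then gives
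\[
\norm{u}_I^2\le2\E_\rho\Var_{\pi^E}f+32H^2\ereal/\tau\le CR^2\Ecal/\tau .
\]

\emph{Suboptimality when $\chi<\infty$.} The function $Q^{\pi^*}_w$ equals $Q^*+A_u$ up to a function of the state. By \eqref{eq:pdl} and Lemma~\ref{lem:simplex}(a), every policy $\pi'$ satisfies
\[
J^{\pi'}_w-J^{\pi^*}_w=H\,\E_{\nu^{\pi'}}\big[\ip{\pi'-\pi^*}{A_u}-\tau\KL(\pi'\|\pi^*)\big].
\]
Use Lemma~\ref{lem:simplex}(c) to bound this from above for $\pi'=\pi^*_w$ and from below for $\pi'=\pi^E$. With $\nu^E\le2\rho$, we get
\[
\ell(w)\le2H\norm{A_u}_\infty^2/\tau+3H\ereal\le C\chi HR^2\Ecal/\tau^2 .
\]

\emph{Suboptimality when $\vartheta<\infty$.} Let $\pi':=\pi^*_w$, $\ \nu':=\nu^{\pi'}$ and $y:=Q^E_w-\hat Q^t_w$. By \eqref{eq:pdl} and Lemma~\ref{lem:simplex}(a) and (d),
\begin{align*}
\ell(w)&=H\,\E_{\nu'}\big[\tau\KL(\pi^E\|\pi)-\tau\KL(\pi'\|\pi)+\ip{\pi'-\pi^E}{y}\big]\\
&\le2H\vartheta K_{t+1}+\frac H\tau\,\E_{\nu'}\ip{\pi'+\pi^E}{y^2}.
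\end{align*}
With $v:=V^E_w-V^t_w$ we have $y^2\le2\gamma P(v^2)+2(Q^t_w-\hat Q^t_w)^2$. Also $\gamma\nu'P^{\pi'}\le\nu'\le\vartheta\rho$ and $\gamma\nu'P^E\le\vartheta\gamma\rho P^E\le\vartheta\rho$. Hence
\[
\E_{\nu'}\ip{\pi'+\pi^E}{y^2}\le4\vartheta\big(\rho(v^2)+\tau\eeval\big).
\]
By \eqref{eq:close}, $\rho(v^2)\le44R^2(d_t+\rho D^E)/\tau$. Finally, $D^E=\tau\KL(\pi^E\|\pi^*)+\gamma P^ED^E$, so \eqref{eq:rho} gives $\rho D^E\le\ereal/(1-\beta)\le2\Ecal$. Together these bounds give $\ell(w)\le C\vartheta HR^2\Ecal/\tau^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $M$ denote a quantity bounded by a fixed polynomial in $k,\chi,H,R/\tau$ and $\log(N/\delta)$, which may change from line to line. For $N\ge N_0$ we may assume that $M/\sqrt N$ is smaller than any given constant.

\emph{Step 1: the plan is uniformly near-optimal.} Let $u_t:=w^t-w^*$. By Theorem~\ref{thm:finite}, with probability at least $1-\delta/3$ we have $\norm{A_{u_t}}_\infty^2\le\chi\norm{u_t}_I^2\le\tau^2M/N$ for $T_0\le t\le2T_0$. We condition on this event and on the first $2T_0$ iterations.

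With $c_u:=V^{\pi^*}_{w^*+u}-V^*$ we have $r_u=A_u+c_u-\gamma Pc_u$. Telescoping along a trajectory gives
\begin{equation}\label{eq:shape}
Q^t_{w^*+u}-Q^t_{w^*}=c_u+A_u+\gamma Pb^t_u,\qquad b^t_u(s):=\E^{\Pi^t}_s\sum_{h\ge0}\gamma^hA_u(s_h,a_h).
\end{equation}
Hence $\pi^{t+1}=\sm(Q^t_{w^*}+y)$ with $\norm{y}_\infty\le H\norm{A_{u_{t+1}}}_\infty$. By Lemma~\ref{lem:simplex}(a) and (b),
\[
D^{t+1}=V^*-\lse(Q^t_{w^*})+\tau\KL\big(\pi^{t+1}\|\sm(Q^t_{w^*})\big)\le\gamma\norm{D^t}_\infty+H^2\norm{A_{u_{t+1}}}_\infty^2/\tau .
\]
Iterating from $T_0$ to $2T_0$ and using $\gamma^{T_0}\le1/N$ shows that $D:=D^{2T_0}$ satisfies $\norm{D}_\infty\le\tau M/N$.

\emph{Step 2: the regressors are accurate.} Let $X_u$ be the left side of \eqref{eq:shape} for $t=2T_0$, centered at each state under $\pi^*$. Since $A_u$ is centered under $\pi^*$, \eqref{eq:tv} gives $\norm{b^{2T_0}_u}_\infty\le H\norm{A_u}_\infty\sqrt{2\norm{D}_\infty/\tau}$. Therefore $\norm{X_u-A_u}_\infty\le\frac12\norm{u}_I$ for all $u$, and
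\[
\tfrac14\norm{u}_I^2\le\E_\rho\ip{\pi^*}{X_u^2}\le\tfrac94\norm{u}_I^2,\qquad \norm{X_u}_\infty\le\tfrac32\sqrt\chi\,\norm{u}_I .
\]
The final loss $F(u):=\hat L_{2T_0}(w^*+u)$ depends on $u$ only through $X_u$. We may therefore factor out the kernel of $\norm{\cdot}_I$ and treat $\norm{\cdot}_I$ as a Euclidean norm in dimension at most $k$.

\emph{Step 3: localization.} We use the standard argument for logistic losses; compare \cite{OB}. Let $n\ge N/2$ be the size of the last batch. By Step 2 and Lemma~\ref{lem:conc}, with probability at least $1-2\delta/3$, for all $u$,
\[
\frac1n\sum_i\Var_{\pi^*(\cdot|s_i)}X_u(s_i,\cdot)\ge\frac18\norm{u}_I^2,\qquad
\Big|\frac1n\sum_iX_u(s_i,a_i)\Big|\le C\sqrt{\frac{k\log(1/\delta)}{n}}\,\norm{u}_I .
\]
Let $\tilde\pi:=\sm(Q^{2T_0}_{w^*})$. Then $\ip{\nabla F(0)}{u}=\frac1n\sum_i\big[\ip{\tilde\pi-\pi^*}{X_u}(s_i)-X_u(s_i,a_i)\big]$. By Lemma~\ref{lem:simplex}(b), $|\ip{\tilde\pi-\pi^*}{X_u}|\le\norm{D}_\infty\norm{X_u}_\infty/\tau\le M\norm{u}_I/N$. Thus $|\ip{\nabla F(0)}{u}|\le g\norm{u}_I$ with $g:=C\sqrt{k\log(1/\delta)/N}$.

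If $\norm{u}_I\le\tau/(2\sqrt\chi)$, then $\norm{X_u}_\infty+\norm{D}_\infty\le\tau$. Along the segment from $0$ to $u$, the fitted policy is then at least $e^{-2}\pi^*$ entrywise. The second derivative of $F$ along this segment is $1/\tau$ times the average variance of $X_u$ under the fitted policy, so it is at least $\norm{u}_I^2/(8e^2\tau)$. Hence
\[
F(u)-F(0)\ge-g\norm{u}_I+\frac{\norm{u}_I^2}{16e^2\tau}.
\]
This is positive on the sphere $\norm{u}_I=17e^2\tau g$, whose radius is below $\tau/(2\sqrt\chi)$ for $N\ge N_0$. Since $F$ is convex and $F(\hat w-w^*)\le F(0)$, we conclude that $\norm{\hat w-w^*}_I\le17e^2\tau g$.
\end{proof}

\section{Supporting lemmas}
\begin{lemma}\label{lem:simplex}
Let $x,y\in\R^\Acal$, let $\pi=\sm(x)$ and $\pi'=\sm(x+y)$, and let $p,p'$ be distributions on $\Acal$.
\begin{enumerate}
\item[(a)] $\lse(x)=\ip{p}{x}+\tau\Hcal(p)+\tau\KL(p\|\pi)$.
\item[(b)] $\norm{\pi'-\pi}_1\le\norm{y}_\infty/\tau$, $\ |\log(\pi'/\pi)|\le2\norm{y}_\infty/\tau$, and $\tau\KL(\pi'\|\pi)\le\norm{y}_\infty^2/\tau$.
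\item[(c)] $|\ip{p-p'}{y}|\le\frac\tau2\KL(p\|p')+\norm{y}_\infty^2/\tau$.
\item[(d)] $|\ip{p-p'}{y}|\le\tau\KL(p\|\pi)+\tau\KL(p'\|\pi)+\ip{p+p'}{y^2}/\tau$.
\item[(e)] If $|\log(\pi'/\pi)|\le4R/\tau$, then $\tau^2\ip{p}{\log^2(\pi'/\pi)}\le20R\tau\big(\KL(p\|\pi)+\KL(p\|\pi')\big)$.
\item[(f)] $\Var_{p'}y\le2\Var_py+8\norm{y}_\infty^2\KL(p\|p')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\tau\log\pi=x-\lse(x)$.

For (b), the derivative of $q=\sm(x+\theta y)$ in $\theta$ has $1$-norm $\E_q|y-\E_qy|/\tau\le\norm{y}_\infty/\tau$. The second claim holds because $\lse$ is $1$-Lipschitz in the maximum norm. The third follows from the first and $\tau\KL(\pi'\|\pi)+\tau\KL(\pi\|\pi')=\ip{\pi'-\pi}{y}$.

Part (c) follows from Pinsker's inequality and the AM--GM inequality.

For (d) and (f), let $z:=\norm{\sqrt p-\sqrt{p'}}_2$, and recall that this Hellinger distance satisfies $z^2\le\KL(p\|p')$. By Cauchy--Schwarz,
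\[
|\ip{p-p'}{y}|\le z\sqrt{2\ip{p+p'}{y^2}}\le\tfrac\tau2z^2+\ip{p+p'}{y^2}/\tau .
\]
The triangle inequality gives $z^2\le2\KL(p\|\pi)+2\KL(p'\|\pi)$, which proves (d). For (f), integrate $(y-\E_py)^2\le4\norm{y}_\infty^2$ against $p'\le2p+2(\sqrt p-\sqrt{p'})^2$, and use $\Var_{p'}y\le\E_{p'}(y-\E_py)^2$.

For (e), let $\psi(z):=z-1+e^{-z}$. Then $\psi(z)\ge z^2/(2+|z|)$. For $z\le0$ this follows from $\psi(z)\ge z^2/2$. For $z\ge0$ it is equivalent to the elementary inequality $e^{-z}\ge(2-z)/(2+z)$. On the support of $p$, put $Y:=\log(p/\pi)$ and $Y':=\log(p/\pi')$. Since $\E_pe^{-Y}\le1$, we have $\E_p\psi(Y)\le\KL(p\|\pi)$, and likewise for $Y'$. One of $|Y|,|Y'|$ is at least $|Y-Y'|/2$, so
\[
\psi(Y)+\psi(Y')\ge\frac{(Y-Y')^2}{8+2|Y-Y'|}\ge\frac{\tau\log^2(\pi'/\pi)}{8\tau+8R}.
\]
Take the mean under $p$ and use $8\tau+8R\le20R$.
\end{proof}

\begin{lemma}\label{lem:values}
For all $w\in W$, policies $\pi,\pi'$, plans $\Pi$, states $s$ and functions $f$ on $\Scal\times\Acal$,
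\begin{gather}
J^{\pi'}_w-J^\pi_w=H\,\E_{\nu^{\pi'}}\big[\ip{\pi'-\pi}{Q^\pi_w}+\tau\Hcal(\pi')-\tau\Hcal(\pi)\big],\label{eq:pdl}\\
V^*_w(s)-V^\Pi_w(s)=\tau\,\E^\Pi_s\sum_{h\ge0}\gamma^h\KL\big(\pi_h(\cdot|s_h)\|\pi^*_w(\cdot|s_h)\big),\label{eq:subopt}\\
\Big|\big(\E^\Pi_s-\E^{\pi^*}_s\big)\sum_{h\ge0}\gamma^hf(s_h,a_h)\Big|\le H\norm{f}_\infty\sqrt{2D^\Pi(s)/\tau},\label{eq:tv}\\
\big(V^\Pi_w(s)-V^{\pi^*}_w(s)\big)^2\le22R^2D^\Pi(s)/\tau.\label{eq:close}
\end{gather}
\end{lemma}
\begin{proof}
The first two identities are standard. For any function $U$ of the state, telescoping gives
\[
V^\Pi_w(s)-U(s)=\E^\Pi_s\sum_{h\ge0}\gamma^h\big[\ip{\pi_h}{r_w+\gamma PU}+\tau\Hcal(\pi_h)-U\big](s_h).
\]
The choice $\Pi=\pi'$, $U=V^\pi_w$ gives \eqref{eq:pdl}. The choice $U=V^*_w$ and Lemma~\ref{lem:simplex}(a) give \eqref{eq:subopt}.

Now stop the trajectory after the action at an independent time $G\sim\operatorname{Geom}(1-\gamma)$. By the chain rule and \eqref{eq:subopt}, the relative entropy of its law under $\Pi$ with respect to its law under $\pi^*$ is $D^\Pi(s)/\tau$. Under either law, $\E\sum_h\gamma^hf(s_h,a_h)=H\,\E f(s_G,a_G)$. Pinsker's inequality gives \eqref{eq:tv}.

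Finally, apply \eqref{eq:tv} with $f=r_w-r_{w^*}$. This gives $|V^\Pi_w-V^{\pi^*}_w|\le D^\Pi+2H\sqrt{2D^\Pi/\tau}$. The square of the right side is at most $(4R+16H^2/\tau)D^\Pi\le22R^2D^\Pi/\tau$.
\end{proof}

\begin{lemma}[Matrix Chernoff \cite{Tropp} and vector Bernstein \cite{Pinelis}]\label{lem:conc}
1) Let $Y_1,\dots,Y_n$ be i.i.d.\ positive semidefinite $k\times k$ matrices of operator norm at most $b$, with $\lambda_{\min}(\E Y_1)\ge\mu$. Then $\lambda_{\min}(\frac1n\sum_iY_i)\ge\mu/2$ with probability at least $1-ke^{-n\mu/(8b)}$.

2) Let $Y_1,\dots,Y_n$ be i.i.d.\ centered vectors in a Euclidean space, with $\norm{Y_1}\le b$ and $\E\norm{Y_1}^2\le\sigma^2$. With probability at least $1-\delta$,
\[
\Big\lVert\frac1n\sum_iY_i\Big\rVert\le\sqrt{\frac{2\sigma^2\log(2/\delta)}{n}}+\frac{2b\log(2/\delta)}{n}.
\]
\end{lemma}

\end{document}
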